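# ONE HISTORY FROM MANY RESTARTS: A SHORT PROOF OF THE DP-ATTEST ACCOUNTING GUARANTEE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

DP-ATTEST charges each DP-SGD step to an external register before the step's gradient can be released. Its main theorem says that the durable charge covers all released outputs under any interleaving of crashes, rollbacks and replays. The theorem assumes a rollback-resistant compare-and-swap register, a data plane that gives one answer per token, and no copying of live memory unless the prepaid window has length one. We give a shorter proof under the same hypotheses. We order accountant instances by the register generations they wrote, which turns any execution into one sequential history. The theorem then follows from two integer counts. A separate short argument recovers the accompanying privacy bounds in the ideal experiment, where samples and noise are truly random, and removes their non-interleaving hypothesis.

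## 1 INTRODUCTION

The privacy of DP-SGD (Abadi et al., 2016) depends on how many noised gradients were released and on whether any of them reused a sample. An accountant that can be rolled back may forget both. DP-ATTEST (Anonymous, 2027), which we call *the source*, addresses this by prepaying windows of steps in an external register and surcharging reused samples. Its Proposition 1 states that the register always covers what was released.

**The gap.** The only proof we know is the source's (its Section B.1). It has five steps and follows the execution in time, so it must show that the accounting recovers after each kind of failure. Time is an awkward order for this protocol. Local state can move backwards, and an old instance can keep spending its window after a new one has started.

**Our approach.** We place everything one instance does before everything its successor does. Compare-and-swap determines the successor. In this order a restart preserves the charges and can only enlarge the set of samples regarded as used, so we can count as if nothing had failed. We give:

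- **A short proof of the accounting theorem**, for every window length and both replica modes, including interrupted commits and overlapping instances. It uses no external result (Section A.1).
- **One proof of both ideal privacy bounds.** It also covers adaptive, interleaved repeats when the budget is enforced at a Rényi order fixed in advance, a case the source leaves open (Section A.2).

Section 2 fixes the model, and Section 3 states the protocol and theorem. Section 4 compares the two proofs, Section 5 discusses earlier work and limits, and Section 6 concludes.

## 2 BACKGROUND AND THREAT MODEL

**Prices.** Fix a sampling rate $0<q\le1$ and a noise multiplier $\sigma>0$. For Rényi orders $\alpha>1$, let

$$\rho_q(\alpha)=D_\alpha\big((1-q)\mathcal N(0,\sigma^2)+q\,\mathcal N(1,\sigma^2)\,\big\|\,\mathcal N(0,\sigma^2)\big),\qquad \Delta=(\rho_1-\rho_q)^+ .$$

Vectors are compared coordinatewise. The accounting theorem needs only $\rho_q,\Delta\succeq0$ and $\rho_1\preceq\rho_q+\Delta$.

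**Contexts.** A run registers a finite, nonempty set of replicas. Step $i\ge0$ of replica $j$ reads a hidden sample named by its *context* $\kappa(j,i)$. For independent replicas, $\kappa(j,i)=(j,i)$ and $G(j)=\{j\}$. For shared replicas, $\kappa(j,i)=i$ and $G(j)$ is the set of all replicas. The *strict price* $\rho(o)$ of a released output $o$ is $\rho_q$ if it is the only output on its context, and $\rho_1$ otherwise.

**Trust assumptions.** As in the source, tokens and saved states cannot be forged, and digests do not collide. Only the run's accountant can advance its register. Register operations are atomic, and a reply is accepted only for the invocation that caused it.

**Attacker.** The attacker chooses all requests and may present tokens repeatedly and in any order. It may crash the accountant at any point, supply any saved state, start overlapping instances, withhold register messages, and crash or roll back the data plane.

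## 3 DP-ATTEST

### 3.1 THE ACCOUNTANT AS A STATE MACHINE

An instance holds the following state:

- the numbers $n$ of base units charged, $s$ of surcharge units charged, and $w$ of prepaid units left;
- for each replica $r$, a high-water mark $H_r$ (the source's $D.\mathrm{high}[r]$) and an index bound $b_r$;
- a set $U$ of contexts already surcharged, and a generation $a$.

Registration gives $n=s=w=a=0$, $H_r=b_r=-1$ and $U=\varnothing$. The register holds a generation $a^\star$, a digest, and a *frontier* $(B^\star,n^\star,s^\star)$, which initially describe this state.

**COMMIT.** The register accepts only if $a=a^\star$. It then stores generation $a+1$, the state's digest, and the frontier $(\max_r b_r,n,s)$. On acknowledgement, the instance increments $a$ and saves its state. Any failure closes the instance until its next RESTART.

**AUTHORISE$(j,i,u)$**, for a query $u$, with $\kappa=\kappa(j,i)$:

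1. Refuse if $i>H_j+1$.
2. Call the request a *repeat* if $i\le\max_{r\in G(j)}H_r$.
3. If $w=0$, choose $1\le k'\le k$, where $k$ is the window length. Set $n\leftarrow n+k'$, $w\leftarrow k'$, and $b_r\leftarrow\max(b_r,H_r+k')$ for all $r$.
4. For a repeat, add $2$ to $s$ if $\kappa\notin U$ and $1$ otherwise. Then put $\kappa$ in $U$.
5. If line 3 or line 4 applied, COMMIT.
6. Set $w\leftarrow w-1$ and $H_j\leftarrow\max(H_j,i)$. Mint the token for $(j,i,u,a)$.

**RESTART.** Read the register, load a saved state of generation at most $a^\star$, and set $w\leftarrow0$.

- *Exact branch.* If this is the state the register names, set $H_r\leftarrow\max(H_r,b_r)$ for all $r$.
- *Stale branch.* Otherwise, set both $H_r$ and $b_r$ to $\max(H_r,b_r,B^\star)$ for all $r$. Set $(n,s,a)\leftarrow(n^\star,s^\star,a^\star)$ and COMMIT.

These are the source's Algorithms 1 and 2. We omit the checks on budgets, parameters, hash chains and batch commitments, and the further refusals in RESTART. They only reject operations or restrict $k'$, so every execution of the original is covered.

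### 3.2 THE GUARANTEE

Let $A$ and $R$ be the step count and Rényi vector that recovery would return now. The accountant's vector is $n\rho_q+s\Delta$, and both branches of RESTART return the register's $n$ and $s$. Hence

$$A=n^\star,\qquad R=n^\star\rho_q+s^\star\Delta .$$

Let $\mathcal O$ be the set of distinct released outputs, and let $M=|\mathcal O|$.

**Proposition 1** (Anonymous, 2027, Proposition 1). *In the model of Section 2, suppose that:*

*(i) the run has its own monotone register holding the generation, digest and frontier;*

*(ii) only the data plane holds the records and runs the mechanism, and it answers only valid tokens;*

*(iii) each token authenticates its query;*

*(iv) the plane's randomness is a function of the token and a sealed seed;*

*(v) the parameters $(q,\sigma)$ are fixed, and surcharges are committed before minting, as in AUTHORISE;*

*(vi) fresh indices are contiguous, as in line 1, and recovery follows RESTART; and*

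*(vii) instances start by registration or RESTART, and either live memory is never copied or $k=1$.*

*Then at every reachable state,*

$$A\ge M\qquad\text{and}\qquad R\succeq\sum_{o\in\mathcal O}\rho(o).$$

Section A.1 proves this by showing that $n^\star$ counts every authorisation, and that $s^\star$ counts every authorisation whose context is authorised more than once.

## 4 EVALUATION

**What the reordering removes.** Table 1 compares the arguments. Ours needs no invariant relating a live state to the outputs released so far. It compares charges with outputs once, at the end.

Table 1: The source's proof steps and their replacements.

| Source | Here |
|---|---|
| Steps 0–1: the frontier and accounting never fall, by cases on the failure | Finish or delete each interrupted operation, then check one restart |
| Step 2: tokens map to distinct units across restores | $n-w$ rises by one per authorisation |
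| Step 2: used contexts survive recovery | Marks never fall in the new order |
| Step 3: a token determines its output | Retained |
| Step 4: vector domination over commit intervals, re-established after restores | One integer count per context |

**An execution on which the orders differ.** Take one replica and $k=2$. Instance I reserves a window and authorises index 0. Instance II starts from I's saved state, so its mark is 1. It authorises index 1 as a repeat and pays two surcharge units. Instance I, still running, now authorises index 1 without a surcharge or any contact with the register.

In time order, the second use of index 1 goes unrecognised. In our order, both of I's authorisations come first, and II's is an ordinary repeat whose surcharge pays for both uses.

## 5 DISCUSSION

**Relation to prior work.** The protocol and Proposition 1 are the source's. So are four ingredients we reuse: the formula for $R$, the role of $b_r$, the fact that a token determines its output, and the arithmetic of the double first surcharge. Our contribution is the ordering that lets them be applied to a single sequential history.

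Reordering executions is a classical technique (Lipton, 1975; Elrad & Francez, 1982), and Damian et al. (2019) apply it to round-based fault-tolerant protocols. Finishing or deleting pending operations comes from linearizability (Herlihy & Wing, 1990). The closest privacy result is ElephantDP (Jin et al., 2024), which matches an execution to a sequential trusted curator. It commits every query and has no prepaid windows. Huang et al. (2006) study sequence-number recovery after resets. Ahman et al. (2018) verify state continuity using monotonic state, and Zhu & Wang (2026) prove budget conservation for escrowed credits under crashes. None of these treats surcharges for reused samples.

Section A.2 also uses known ideas. Conditioning on the other records' sample appears in Mironov et al. (2019). Posterior participation probabilities appear in Choquette-Choo et al. (2024). The final integration is the Rényi filter argument of Feldman & Zrnic (2021).

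**Threats to validity.** Our proofs concern the specified protocol, not its implementation. Like the source's proof, ours needs each compare-and-swap to have one winner. If live memory can be copied, request nonces must therefore come from outside that memory. Our privacy bounds concern the ideal experiment. We do not reprove the source's computational transfer to a deployment.

## 6 CONCLUSION

Compare-and-swap arranges the accountant instances that matter into a chain. Along that chain, restarts lose no charge and lower no mark. The accounting guarantee follows by counting base units and surcharge units along it.

## A PROOFS

### A.1 PROOF OF PROPOSITION 1

Fix a finite execution. A *life* is the history of one instance from registration or RESTART until it crashes, closes or restarts. Only a life's last operation can be unfinished. If the register accepted that operation's commit, complete it on paper. Otherwise delete it, since it saved and minted nothing. This leaves the register unchanged and can only add tokens. Call an AUTHORISE that reaches line 6 a *grant*.

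*Step 1: arrange the lives in a chain.* Each commit advances the generation its instance holds. A life that starts from generation $g$ therefore writes consecutive generations $g+1,g+2,\ldots$, if it writes any. Take the life that wrote the final generation. Put before it the life that wrote the generation it started from, and continue back to generation 0. The resulting chain begins in the initial state and contains every accepted commit. Each later life in it starts by reading its predecessor's last commit.

The chain also contains every grant, because a life starts with $w=0$ and must commit before it can mint. If memory is copied, let a copy inherit the original's history. Then $k=1$, so every grant commits and again lies in the chain. Copies that share an accepted commit finish that operation identically, and we count it once.

*Step 2: a restart loses nothing.* In every saved state, and between operations,

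$$w\ge0\quad\text{and}\quad H_r+w\le b_r\ \text{ for all } r. \tag{1}$$

This holds initially, and line 3 establishes it. Line 6 lowers a positive $w$ by one and, by line 1, raises a mark by at most one. RESTART, applied to a state satisfying (1), leaves $w=0$ and $H_r=b_r$.

Compare the final state of a life in the chain with its successor's state after RESTART, written with primes. The fields $n,s,b$ change only in operations that commit, so the successor reads a commit carrying their final values. Both branches of RESTART therefore give

$$n'=n,\qquad s'=s,\qquad w'=0,\qquad H'_r\ge b_r\ge H_r. \tag{2}$$

Thus $n-w$, $s$ and all marks are nondecreasing along the whole chain, which ends with $(n,s)=(n^\star,s^\star)$.

*Step 3: count along the chain.* Let $N$ be the number of grants, and $N_2$ the number whose context has at least two grants. Each grant raises $n-w$ by one, so $N\le n^\star$.

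Suppose a context $\kappa$ has $T\ge2$ grants. The first, at $(j,i)$, leaves $H_j\ge i$ from then on. The other $T-1$ are therefore repeats, and each adds at least one to $s$. The earliest repeat on $\kappa$ adds two. Indeed, only a repeat on $\kappa$ inserts it into $U$, and RESTART takes $U$ from earlier in the chain. So the grants on $\kappa$ add at least $T$ to $s$. Summing over contexts gives $N_2\le s^\star$.

By (ii)–(iv), each output answers a token, and a token determines its answer whatever the plane's state. Distinct outputs thus come from distinct grants on their respective contexts. Hence $M\le N\le A$, at most $N_2$ outputs are priced at $\rho_1$, and

$$\sum_{o\in\mathcal O}\rho(o)\preceq N\rho_q+N_2\Delta\preceq n^\star\rho_q+s^\star\Delta=R.\qquad\square$$

The same count applies if every redeemed token is regarded as a separate output, even when two answers coincide. We use that convention below.

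### A.2 THE PRIVACY COROLLARIES

**The ideal experiment.** This is the source's experiment, with its assumptions of a faithful mechanism and hiding commitments. The datasets $\mathcal D$ and $\mathcal D'=\mathcal D\cup\{x\}$ differ in one slot. Each pair of a context and a slot has an independent Bernoulli$(q)$ inclusion bit.

A token's first presentation releases the sum of the included gradients at its query, each clipped to norm $C$, plus fresh $\mathcal N(0,\sigma^2C^2I)$ noise. Later presentations return the same answer. Everything else in the attacker's view is computed from its own actions and from auxiliary randomness independent of the data, bits and noise.

**Standard facts.** Let $P=\mathcal N(\mu,\sigma^2C^2I)$, and let $P^+$ be its shift by a vector of norm at most $C$. Consider the order-$\alpha$ divergences, in both directions, between $P$ and $(1-\pi)P+\pi P^+$.

- For $\pi=q$, both are at most $\rho_q(\alpha)$ (Mironov et al., 2019, Sections 2 and 3.1).
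- For any $\pi\in[0,1]$, both are at most $\rho_1(\alpha)$, by quasi-convexity of Rényi divergence (van Erven & Harremoës, 2014). In particular, $\rho_q\preceq\rho_1$.

We also use that post-processing cannot increase Rényi divergence.

**Proposition 2.** *Fix $\alpha>1$ and $\beta\ge0$. In the ideal experiment, let contexts, queries and stopping be chosen adaptively. Put $c_t=\rho_q(\alpha)$ if release $t$ is the first on its context, and $c_t=\rho_1(\alpha)$ otherwise. If $\sum_tc_t\le\beta$ on every transcript, then both order-$\alpha$ divergences between the views on $\mathcal D$ and $\mathcal D'$ are at most $\beta$.*

*Proof.* Let $\omega$ consist of the attacker's coins, the auxiliary randomness, and the inclusion bits of every slot except $x$'s. It has the same law on both datasets. Fix $\omega$. Pad the outputs to length $L=\lfloor\beta/\rho_q(\alpha)\rfloor$ with data-independent outputs of cost zero.

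The earlier outputs $y_{<t}$ determine the next context, the next query and $c_t$. On $\mathcal D$, the next real output has a Gaussian density $p_t$. On $\mathcal D'$, it has density $p'_t=(1-\pi)p_t+\pi p_t^+$, where $\pi$ is the posterior probability that the context includes $x$. For a new context, the likelihood of $y_{<t}$ does not involve that bit, so $\pi=q$. In every case the standard facts give

$$\int (p'_t)^\alpha p_t^{1-\alpha}\,dy_t\le e^{(\alpha-1)c_t}.$$

Using $\sum_t c_t\le\beta$ and then integrating in the order $y_L,\ldots,y_1$,

$$\int\prod_t (p'_t)^\alpha p_t^{1-\alpha}\,dy\;\le\; e^{(\alpha-1)\beta}\int\prod_t\Big(e^{-(\alpha-1)c_t}(p'_t)^\alpha p_t^{1-\alpha}\Big)dy\;\le\; e^{(\alpha-1)\beta}.$$

Averaging over $\omega$ bounds the divergence of $(\omega,y)$ by $\beta$, and the view is a function of $(\omega,y)$. Exchanging $p_t$ and $p'_t$ gives the other direction. $\square$

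The source shows that a per-release bound can fail when one conditions on the earlier outputs alone. Its counterexample does not apply here, because we also condition on the other records' bits.

**Corollary 1 (fixed schedules).** *In the ideal experiment, suppose the sequence of released contexts is fixed in advance, while queries may be adaptive. At every order, both divergences are at most the sum of the strict prices, whether or not contexts interleave.*

*Proof.* That sum is a constant, and each $c_t$ is at most the strict price of its release. Apply Proposition 2. $\square$

**Corollary 2 (fresh-once runs).** *Assume the conditions of Proposition 1. Suppose the accountant refuses all repeats, and let $T^\star$ be the largest $n$ its budget admits. Then each context has at most one output. In the ideal experiment, both divergences are at most $T^\star\rho_q(\alpha)$ at every order $\alpha$.*

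*Proof.* By Step 3, a second grant on a context would be a repeat, so there is none. Also $M\le n^\star\le T^\star$. Apply Proposition 2. $\square$

**Corollary 3 (adaptive repeats at a fixed order).** *Assume the conditions of Proposition 1, and fix $\alpha>1$ and $\beta\ge0$ before the run. Suppose the accountant refuses any request that would make $n\rho_q(\alpha)+s\Delta(\alpha)$ exceed $\beta$. In the ideal experiment, both order-$\alpha$ divergences are at most $\beta$ for every adaptive schedule.*

*Proof.* On every transcript, Proposition 1 gives $\sum_tc_t\le\sum_o\rho(o)(\alpha)\le R(\alpha)\le\beta$. Apply Proposition 2. $\square$

### A.3 REPLICAS THAT JOIN DURING A RUN

Joins are not among the transitions of the source's Proposition 1, but its design allows them. A new replica $r$ joins by a commit with $H_r=-1$ and $b_r=w-1$. Our proof covers this provided the identity $r$ has never been registered before.

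A join preserves (1), $n-w$ and $s$. It remains to check that, after a grant at $(j,i)$, later grants on its context are repeats. For this it suffices that $\max_rH_r\ge i$, and that $H_j\ge i$ whenever $j$ is registered. Grants, joins of new identities and exact restarts preserve both facts. A stale restart may change the replica set, but it raises every mark to at least $B^\star$, and $B^\star\ge i$ by (1).

The condition on identities is needed for independent replicas. Without it, an attacker could join $r$, release $(r,0)$, restore a state saved before the join, and then join $r$ and release $(r,0)$ again. This would put two outputs on one context with no surcharge.
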